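# CRITICAL DIMENSIONS FOR BAYESIAN BOOTSTRAPS OF U-PROCESSES AND PROJECTION PURSUIT TESTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\mathcal F$ be a class of bounded nondegenerate kernels with uniform entropy of order $d$ and sub-Gaussian conditional increments, where $d$ grows with the sample size $n$. We show that the supremum of the Dirichlet U-process over $\mathcal F$ reproduces the law of the supremum of the U-process with stop-loss error $\sqrt{d/n}+d/\sqrt n+d^{3/2}/n$, up to logarithms. The middle term disappears if the Hájek projections are symmetric or the Dirichlet weights are suitably thinned. For log-concave sub-Gaussian data, the Bayesian bootstrap gives projection pursuit Wilcoxon tests the correct limiting size when $d\to\infty$ and $d\le n^{2/3-\delta}$. Examples with Gaussian data and kernels of order one show that the exponents $1/2$ and $2/3$ in the general theorem cannot be raised.

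*Key words and phrases:* Bayesian bootstrap, critical dimension, log-concavity, projection pursuit, U-process.

## 1. Introduction

A projection pursuit (PP) test maximizes a univariate statistic over all directions in $R^d$. Zhang (2001) proposed calibrating such tests by the Bayesian bootstrap of Rubin (1981) and Lo (1987), and justified this with a conditional central limit theorem for Dirichlet U-processes. Arcones and Giné (1994) and Han (2022) treat other resampling schemes. The purpose of the PP tests is to escape the curse of dimensionality, yet these theorems all keep $d$ fixed. We ask how large $d$ may be.

The difficulty is that the test statistic has size $\sqrt d$ and fluctuations of order at most one. Chen and Kato (2020) give finite sample approximations for suprema of U-processes, whose coupling error vanishes here when $d$ is below $n^{1/4}$. For maxima of $p$ sums, Chernozhukov, Chetverikov, Kato and Koike (2022) need $\log^5p\ll n$. Chernozhukov, Chetverikov and Koike (2023) and Koike (2024) need $\log^3p\ll n$ and a nondegenerate covariance matrix. A net of directions has $\log p$ of order at least $d$ and a nearly singular covariance. Cattaneo, Masini and Underwood (2026) couple whole empirical processes, at rates whose exponent deteriorates with $d$. U-processes present a further obstacle: the usual bound for their quadratic Hoeffding term is $d/\sqrt n$, so linearization stops at $d=\sqrt n$.

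We consider bounded nondegenerate classes of VC type with sub-Gaussian conditional increments. Up to logarithms, we prove the following.

* The Bayesian bootstrap approximates the law of the supremum for $d$ up to $n^{1/2}$, and up to $n^{2/3}$ when the Hájek projections are symmetric.
* Deleting each observation with probability $1/3$ and putting Dirichlet$(3,\dots,3)$ weights on the rest reaches $n^{2/3}$ without symmetry.
* If the class also has a linear component, the tests have exact limiting size in these ranges. This covers Zhang's PP Wilcoxon tests for log-concave sub-Gaussian data.
* Beyond these exponents, some PP tests satisfying all our conditions have size tending to one.

The main step is an inequality for the Hessian of a smoothed maximum (Lemma 3). This Hessian is a sum of squares with log-concave coefficients, and we show that the coefficients are almost affine in a typical Gaussian multiplier. The resulting Lindeberg argument needs no lower bound on covariance eigenvalues, and it retains the quadratic Hoeffding term.

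Several ingredients are borrowed. Interpolation for smoothed maxima is as in Chatterjee (2005), and averaging over the replaced observation follows Deng and Zhang (2020). Matching third moments goes back to Liu (1988), Weng (1989) and Mammen (1993). Lemma 2 uses a known Stein kernel bound; see Saumard (2019) and Courtade and Fathi (2020). Our lower bounds use Gordon's inequality and an iterative construction in the manner of Bolthausen (2014). Montanari and Zhou (2022, 2024) apply these two devices to projections of Gaussian data with $n$ proportional to $d$. We need them for $d=o(n)$, with logarithmic additive error.

Section 2 states the general results, Section 3 applies them to tests, and Section 4 gives the proofs.

## 2. Bayesian Bootstrap Approximation in Growing Dimension

Let $X_1,\dots,X_n$ be i.i.d. with law $P_0$, and put $\mathbf X=(X_1,\dots,X_n)$ and $P=P_0^m$. Let $\mathcal F$ be a class of symmetric kernels of fixed order $m$. Both $P_0$ and $\mathcal F$ may depend on $n$.

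Independently of $\mathbf X$, let $Z_i\ge0$ be i.i.d. with a fixed law having mean one, variance one and a finite exponential moment. Put $\kappa_j=E(Z_1-1)^j$ and $V_i=Z_i/\sum_jZ_j$, with $0/0=0$. Two choices are of special interest.

* The *Bayesian bootstrap* has exponential $Z_i$, so $\kappa_3=2$ and $\kappa_4=9$.
* The *thinned Bayesian bootstrap* has $Z_i=0$ with probability $1/3$, and otherwise $2Z_i$ is Gamma$(3,1)$. Its first three moments are $1,2,5$, so $\kappa_3=1$.

With sums over $m$-tuples of distinct indices, define
$$U_nf=\frac{(n-m)!}{n!}\sum f(X_{i_1},\dots,X_{i_m}),\qquad U_{n,v}f=\sum V_{i_1}\cdots V_{i_m}f(X_{i_1},\dots,X_{i_m}),$$
$$T_n=\sup_{\mathcal F}\sqrt n\,(U_nf-Pf),\qquad T_n^*=\sup_{\mathcal F}\sqrt n\,(U_{n,v}f-U_nf).$$
Two-sided statistics correspond to $\mathcal F=-\mathcal F$. Let $c_n(p)$ be the $p$-quantile of $T_n$, and $c_n^*(p)$ that of $T_n^*$ given $\mathbf X$. Write
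$$\phi_f(x)=m\{E(f\mid X_1=x)-Pf\},\qquad \rho(f,g)=\|\phi_f-\phi_g\|_2 ,$$
and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. Below, $K\ge2$ is fixed and $d=d_n\ge1$.

**Condition 1.** $\mathcal F$ is countable and bounded by $K$. For every probability measure $Q$ and $0<u<1$, it is covered by $(K/u)^{Kd}$ balls of radius $u$ in $L_2(Q)$.

**Condition 2.** For all $f,g\in\mathcal F$, we have $\|\phi_f\|_2\ge1/K$ and $\|E(|f-g|\mid X_1)\|_{\psi_2}\le K\rho(f,g)$.

Condition 2 does not require continuous kernels. We say that the *projections are symmetric* if $(\phi_f(X_1))_{f\in\mathcal F}$ has the same law as its negative. Put $\gamma=0$ in that case, and $\gamma=|\kappa_3-1|$ otherwise.

**Theorem 2.1.** *Under Conditions 1 and 2, for $n\ge\max(m,3)$,*
$$\sup_{s\in R}E\big|E\{(T_n^*-s)_+\mid\mathbf X\}-E(T_n-s)_+\big|\le\Delta_n:=C(\log n)^C\Big(\sqrt{\frac dn}+\gamma\frac d{\sqrt n}+\frac{d^{3/2}}n\Big),$$
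*where $C$ depends only on $m$, $K$ and the law of $Z_1$.*

**Corollary 1.** *Under Conditions 1 and 2, if $0<\eta<\min(p,1-p)$, then with probability at least $1-4\Delta_n/\eta^2$,*
$$c_n(p-\eta)-\eta\le c_n^*(p)\le c_n(p+\eta)+\eta .$$

Exact size also needs anti-concentration of $T_n$ on the unit scale. The next condition supplies it.

**Condition 3.** $\mathcal F$ contains at least $e^{d/K}$ kernels at mutual $\rho$-distance at least $1/K$. There is a subspace $\mathcal V\subset L_2(P_0)$ of dimension at most $Kd$, on which $\|v\|_{\psi_2}\le K\|v\|_2$, whose orthogonal projection $\Pi$ satisfies $\|\Pi(\phi_f-\phi_g)\|_2\ge\rho(f,g)/K$ for all $f,g\in\mathcal F$.

**Theorem 2.2.** *Suppose Conditions 1–3 hold, $d\to\infty$ and $\Delta_n\to0$. Then*
$$\sup_s|\mathbf P(T_n^*\le s\mid\mathbf X)-\mathbf P(T_n\le s)|\to0\quad\text{in probability},$$
*and $\mathbf P(T_n>c_n^*(1-\alpha))\to\alpha$ for each $\alpha\in(0,1)$.*

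The last two terms of $\Delta_n$ do occur. Let $g$ denote a standard normal variable.

**Theorem 2.3.** *Let $P_0=N(0,I_d)$, $m=1$ and $\mathcal F=\{h(a^\tau x):|a|=1\}$. Suppose $h$ and its first five derivatives are bounded, $Eh'(g)^2=1$ and $Eh''(g)^2<1$. Put*
$$b_3=E\{gh'(g)^3\}/6,\qquad b_4=E\{(g^2-1)h'(g)^4\}/24 .$$
*If $n^\delta\le d\le n^{1-\delta}$ for some $\delta>0$, then, with $R_n=(\log n)^C(1+d^2/n^{3/2})$,*
$$T_n=\sqrt d+b_3\frac d{\sqrt n}+(b_4-2b_3^2)\frac{d^{3/2}}n+O_P(R_n),$$
$$T_n^*=\sqrt d+\kappa_3b_3\frac d{\sqrt n}+(\kappa_4b_4-2\kappa_3^2b_3^2)\frac{d^{3/2}}n+O_P(R_n).$$

## 3. Hypothesis Testing When the Dimension Grows

Call a random vector $\xi$ of dimension at least two *regular* if it has a log-concave density and
$$\|a^\tau(\xi-E\xi)\|_{\psi_2}\le K_0\{\mathrm{Var}(a^\tau\xi)\}^{1/2}\quad\text{for all }a,$$
with $K_0$ fixed. Every nonsingular Gaussian vector is regular. Fix $\delta>0$.

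We write rank kernels with signs and take $\mathrm{sgn}\,0=0$. A statistic's value at $a$ is then the average of its values at $a\pm tv$ for generic $v$ and small $t$. Restricting the directions to a countable dense set therefore changes no supremum.

### 3.1. Tests of location

The one-sample PP Wilcoxon statistic has kernels
$$f_a(x,x')=\mathrm{sgn}\,a^\tau(x+x'),\qquad a\in R^d,\ |a|=1.\tag{3.1}$$
For two samples, put $X_i=(\xi_i,\zeta_i)$ and use
$$f_a(X_1,X_2)=\tfrac12\{\mathrm{sgn}\,a^\tau(\zeta_2-\xi_1)+\mathrm{sgn}\,a^\tau(\zeta_1-\xi_2)\}.\tag{3.2}$$
The null hypothesis for (3.1) is that $X_1$ is symmetric about zero. For (3.2) it is that the independent vectors $\xi_1$ and $\zeta_1$ have the same law. In both cases $Pf_a=0$, so $T_n$ is the test statistic.

**Proposition 1.** *Let $d\to\infty$ and $d\le n^{2/3-\delta}$.*

(i) *For regular data satisfying the null hypothesis, both tests, calibrated by the Bayesian bootstrap, have size tending to $\alpha$.*

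(ii) *For (3.1) and regular $X_1$ with mean zero, not necessarily symmetric, the thinned Bayesian bootstrap gives intervals $U_nf_a\pm c_n^*(1-\alpha)/\sqrt n$ that cover all $Pf_a$ simultaneously with probability tending to $1-\alpha$.*

The null hypotheses in (i) also admit exact randomization tests. Part (ii) uses no such invariance.

### 3.2. Test of independence

For $X_i=(\xi_i,\zeta_i)$ of total dimension $d$, the PP Kendall statistic has kernels
$$f_{a,b}(X_1,X_2)=\mathrm{sgn}\,a^\tau(\xi_1-\xi_2)\ \mathrm{sgn}\,b^\tau(\zeta_1-\zeta_2),\qquad |a|=|b|=1 .$$

**Proposition 2.** *Let $\xi_1$ and $\zeta_1$ be independent and regular, and let $d\le n^{2/3-\delta}$. Then Corollary 1 applies with $\Delta_n\to0$ for the thinned Bayesian bootstrap. The same holds for the Bayesian bootstrap if one of the two vectors is symmetric about its mean.*

### 3.3. Failure above the critical dimensions

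Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Consider testing $P_0=N(0,I_d)$ with the class $\mathcal F_\mu=\{\Phi(a^\tau x-\mu):|a|=1\}$, where $\mu\in\{-1,0,1\}$.

**Proposition 3.** *Under the null hypothesis these classes satisfy Conditions 1–3, and $\mathcal F_0$ has symmetric projections. Nevertheless $\mathbf P(T_n>c_n^*(1-\alpha))\to1$ in each of the following cases:*

(i) *$\kappa_3\ne1$, $\mu=\mathrm{sgn}(1-\kappa_3)$ and $n^{1/2+\delta}\le d\le n^{1-\delta}$;*

(ii) *$\kappa_4>1$, $\mu=0$ and $n^{2/3+\delta}\le d\le n^{1-\delta}$.*

Thus the critical exponent of the Bayesian bootstrap is exactly $1/2$ for $\mathcal F_{-1}$ and exactly $2/3$ for $\mathcal F_0$. Since $\kappa_4\ge1+\kappa_3^2$, every weight law allowed in Section 2 falls under (i) or (ii). None of them extends Theorem 2.2 beyond the exponent $2/3$.

**Remark 1.** Up to centering and scaling, $\mathcal F_0$ is the Hájek projection of (3.1). We do not prove failure for the kernel (3.1) itself, nor exact size for the Kendall test. Zhang's Cramér–von Mises and dispersion tests are not treated here.

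## 4. Proofs of the Results

It suffices to consider large $n$. Put
$$\ell=\log n,\quad A=\ell^2,\quad D=d\ell^2,\quad M=D+\sqrt n,\quad\varepsilon=\sqrt{D/n}.$$
The letter $L$ denotes a quantity $C\ell^C$ that may change between occurrences. *Negligible* means $O(n^{-j})$ for every $j$. We may assume $M\le n/\ell$, since otherwise Theorem 2.1 follows from $|T_n|,|T_n^*|\le2K\sqrt n$. The standard concentration and maximal inequalities used below are in Boucheron, Lugosi and Massart (2013).

Let $\mathcal N$ be a maximal $(M/n)$-separated subset of $(\mathcal F,\rho)$, and let $\mathcal A=\mathcal N\cup\{0\}$. Then $|\mathcal A|\le e^D$. Let $\pi_j$ be the Hoeffding projections and put $k_a=\frac n{n-1}\binom m2\pi_2a$, with $k_a=0$ if $m=1$. Write $\rho_{ab}=\rho(a,b)$ and $\phi_{ab}=\phi_a-\phi_b$, and use the same difference notation for $k$, $r$, $c$ and $v$. For $a\ne b$, Condition 2 gives a function $q_{ab}$ such that
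$$|\phi_{ab}(x)|+E|k_{ab}(x,X_1)|\le q_{ab}(x),\qquad\|q_{ab}\|_{\psi_2}\le C\rho_{ab},\qquad M/n\le\rho_{ab}\le C.\tag{4.1}$$

Give each observation a *mark* $(w_i,y_i)\in R\times R^2$, independent of the data, and define
$$H_a=\Lambda_a+Q_a=\sum_iw_i\phi_a(X_i)+\frac1n\sum_{i\ne j}y_{i1}y_{j2}k_a(X_i,X_j).$$
The factor $1/n$ is kept when the number of observations varies. If $H^{(i)}$ omits observation $i$, then
$$H_a=H_a^{(i)}+w_i\phi_a(X_i)+y_i\cdot r_{a,i},\qquad r_{a,i}=\frac1n\sum_{j\ne i}k_a(X_i,X_j)\,(y_{j2},y_{j1}).\tag{4.2}$$

Let $\nu_0$ be the point mass at $(1,(1,1))$. Truncate $Z_i-1$ at $A/4$ and standardize it to obtain $w_i$, and let $\nu_1$ be the law of $(w_i,(w_i,w_i+2))$. Under both laws the coordinates are bounded by $A/2$, $Ew^2=1$ and $Ewy=(1,1)$. The values of $Ew^3$ are $1$ and, up to a negligible error, $\kappa_3$. We write $\|\cdot\|$ for the maximum norm on $R^{\mathcal A}$.

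**Lemma 1.** (i) *For $N\le2n$ observations with marks bounded by $\ell^4$, $E\|\Lambda\|\le L\sqrt{ND}$ and $E\|Q\|\le LN\varepsilon^2$.*

(ii) *With marks from $\nu_0$, $E|\sqrt nT_n-\max_{\mathcal N}H_a|\le LM\varepsilon$. With marks from $\nu_1$, the same holds for $T_n^*$.*

**Proof.** Up to constants, the expected supremum of a canonical U-process of order $j$ is bounded by that of its Rademacher randomization (de la Peña and Giné (1999), Theorem 3.5.3). A Rademacher chaos of order $j$ has $L_p$ norm at most $p^{j/2}$ times its $L_2$ norm. Taking $p=D$ proves (i).

Now let $\mathcal G$ be bounded by $L$, with uniform covering numbers $(L/u)^{Cd}$ and second moments at most $\sigma^2$. The class $\pi_j\mathcal G$ has the same properties. Applying the preceding argument to an $n^{-m}$-net in $L_2(U_n)$ gives
$$E\sup_{f\in\mathcal G}|U_n\pi_jf|\le L\varepsilon^jY^{1/2}+Cn^{-m},\qquad Y=E\sup_{f\in\mathcal G}U_n(\pi_jf)^2 .$$
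Hoeffding's averaging over permutations bounds $Y$ by the corresponding quantity $Y'$ for $\lfloor n/j\rfloor$ independent blocks. Symmetrization gives $Y'\le\sigma^2+L\varepsilon\sqrt{Y'}+L/n$. Hence
$$E\sup_{f\in\mathcal G}|U_n\pi_jf|\le L\varepsilon^j(\sigma+\varepsilon).\tag{4.3}$$

Put $\bar f=f-Pf$, let $U_{n,z}f$ be the U-statistic with kernel $Z_1\cdots Z_mf$, and let $\beta=n!/\{(n-m)!(\sum Z_i)^m\}$. When $\sum Z_i>0$,
$$U_{n,v}f-U_nf=(U_{n,z}-U_n)\bar f+(\beta-1)U_{n,z}\bar f+(U_{n,v}1-1)Pf.\tag{4.4}$$
Outside an event of negligible probability, $|\beta-1|\le L/\sqrt n$ and $|U_{n,v}1-1|\le m^2\sum V_i^2\le L/n$. Replacing $Z_i$ by $1+w_i$ in $U_{n,z}$ has negligible mean effect, and (4.3) gives $E\sup|U_{n,z}\bar f|\le L\varepsilon$. So, with error $L\sqrt n\varepsilon\le LM\varepsilon$, it remains to study $\sup nU_n(\omega\bar f)$. Here $\omega=1$ for $T_n$, and $\omega=\prod_{i\le m}(1+w_i)-1$ for $T_n^*$.

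The linear Hoeffding term is $\sum w_i\phi_f(X_i)$. By (4.3), terms of order at least three contribute at most $Ln\varepsilon^3\le LM\varepsilon$. Replace $f$ by its nearest point in $\mathcal N$. By Condition 2 and Dudley's entropy bound, this changes the linear term by at most $L\sqrt{nD}\,M/n=LM\varepsilon$ in expected supremum. For the quadratic term, (4.3) with $\sigma^2=LM/n$ gives the same bound.

For $\omega=1$ the quadratic term is $Q_a$. In the other case,
$$\pi_2(\omega\bar f)=(w_1w_2+w_1+w_2)\pi_2f+w_2(1+w_1)\pi_1f(X_1)+w_1(1+w_2)\pi_1f(X_2).$$
The first summand produces $Q_a$. The others produce a linear process in $\phi_a(X_i)$ with coefficients $\frac{m-1}{n-1}(1+w_i)\sum_{j\ne i}w_j$. Conditioning on the weights shows that its expected maximum is at most $L\sqrt D\le LM\varepsilon$. ∎

Fix $s\in R$, and put $\theta_0=\sqrt n\,s$ and $\theta_a=0$ for $a\in\mathcal N$. Define
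$$F(u)=\frac1n\log\sum_{a\in\mathcal A}e^{n(u_a+\theta_a)},\qquad p_a=\frac{\partial F}{\partial u_a},\qquad W_{ab}=\frac n2p_ap_b .$$
All bounds below are uniform in $s$. The function $F$ is convex, 1-Lipschitz for $\|\cdot\|$, and within $D/n$ of $\max(u_a+\theta_a)$. Since $\log p_a=n(u_a+\theta_a-F)$, each $W_{ab}$ is log-concave. Also
$$\nabla^2F[v,v']=\sum_{a,b}W_{ab}\,v_{ab}v'_{ab}.\tag{4.5}$$
Gaussian interpolation in (4.5) gives the Sudakov–Fernique inequality: for centered Gaussian $B$, both $EF(u+B)$ and $E\max(u_a+B_a)$ increase when all increment variances of $B$ increase.

**Lemma 2.** *Let $q=e^{-V}\varphi$ be a probability density, with $V$ smooth and convex and $V'$ bounded. Let its mean be $\mu$ and its variance $1-\delta$. Then $\delta\ge0$ and $\int|q(x)-(1+\mu x)\varphi(x)|\,dx\le4\delta+\mu^2$.*

**Proof.** Let $Y\sim q$ and $t(x)=q(x)^{-1}\int_x^\infty(y-\mu)q(y)dy$. Then $E(Y-\mu)f(Y)=Et(Y)f'(Y)$ for Lipschitz $f$, so $Et(Y)=1-\delta$. Moreover
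$$q(x)(1-t(x))=\int_x^\infty(V'(y)+\mu)q(y)dy\ge0,$$
because $V'+\mu$ is nondecreasing with mean zero. Thus $E|1-t(Y)|=\delta$. For a test function bounded by one, the solution of Stein's equation has derivative bounded by 4. Therefore $\int|q-\varphi(\cdot-\mu)|\le4\delta$. Taylor's formula gives $\int|\varphi(x-\mu)-(1+\mu x)\varphi(x)|dx\le\mu^2$. ∎

For the next lemma, fix $u\in R^{\mathcal A}$ and $c_a\in R^N$. Let $g\sim N(0,I_N)$ and $cg=(c_a\cdot g)_a$, and evaluate $W_{ab}$ at $u+cg$. Put
$$\bar W_{ab}=EW_{ab},\qquad\mu_{ab}=E(gW_{ab})/\bar W_{ab},\qquad W_{ab,i}(z)=E(W_{ab}\mid g_i=z),$$
$$e_{ab,i}=E\big|W_{ab,i}(g_i)/\bar W_{ab}-1-\mu_{ab,i}g_i\big|,\qquad S=\sum_{a,b}\bar W_{ab}|c_{ab}|^2 .$$

**Lemma 3.** *We have $S\le EF(u+2cg)-EF(u+cg)$, and*
$$\sum_{a,b}\bar W_{ab}|c_{ab}|^2\Big(|\mu_{ab}|^2+\sum_ie_{ab,i}\Big)\le CD\Big(S+ne^{-D}\max_{a,b}|c_{ab}|^2\Big).$$

**Proof.** Let $G(\sigma)=EF(u+\sigma cg)$ and $S(\sigma)=\sum|c_{ab}|^2EW_{ab}(u+\sigma cg)$. Integration by parts gives $G'(\sigma)=\sigma S(\sigma)$. Since $G$ is convex, $S\le G(2)-G(1)$ and $S+S'(1)\ge0$.

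Let $1-\delta_{ab,i}$ be the variance of $g_i$ under the law tilted by $W_{ab}/\bar W_{ab}$. Differentiating the Gaussian density in $\sigma$ gives
$$S'(1)=\sum|c_{ab}|^2E\{W_{ab}(|g|^2-N)\}=\sum\bar W_{ab}|c_{ab}|^2\Big(|\mu_{ab}|^2-\sum_i\delta_{ab,i}\Big).$$
Consequently
$$\sum\bar W_{ab}|c_{ab}|^2\sum_i\delta_{ab,i}\le S+\sum\bar W_{ab}|c_{ab}|^2|\mu_{ab}|^2 .$$
By Prékopa's theorem $W_{ab,i}$ is log-concave, and its logarithmic derivative is bounded. Lemma 2 gives $e_{ab,i}\le4\delta_{ab,i}+\mu_{ab,i}^2$.

It remains to bound $|\mu_{ab}|$. Put $x=Ep_ap_b$. Since $p_ap_b\le1$, Jensen's inequality under the tilted law gives $e^{|\mu_{ab}|^2}\le x^{-1}Ee^{\mu_{ab}\cdot g}$, that is, $|\mu_{ab}|^2\le2\log(1/x)$. Now use $x\log(1/x)\le3D(x+e^{-3D})$ and sum over at most $e^{2D}$ pairs. ∎

**Lemma 4.** *Take at most $2n$ observations with all $y_j$ bounded by $\ell^4$. Outside an event of negligible probability, for all $a\ne b$,*
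$$\sum_i\phi_{ab}(X_i)^2I\{|\phi_{ab}(X_i)|>\ell\rho_{ab}\}+\sum_i|r_{ab,i}|^2\le LM\rho_{ab}^2.\tag{4.6}$$

**Proof.** Fix a pair, drop its subscripts, and condition on the marks. Put $x=D\ell^2$ and $p=3D$. For small $c>0$, (4.1) gives $E\exp(cq^2I\{q>\ell\rho\}/\rho^2)\le1+1/n$. Hence, with probability at least $1-Ce^{-x}$,
$$\sum_iq(X_i)^2I\{q(X_i)>\ell\rho\}\le Cx\rho^2.\tag{4.7}$$
This handles the first sum in (4.6).

Let $(X_j')$ be an independent copy of the sample, and let $\mathbf K$ be the matrix with entries $k(X_i,X_j')I\{i\ne j\}$. Apply the decoupling inequality for vector-valued U-statistics (de la Peña and Giné (1999), Theorem 3.1.1), symmetrize in $j$, and use the moment bound for Euclidean norms of Rademacher sums. This gives
$$\Big\|\Big(\sum_i|r_i|^2\Big)^{1/2}\Big\|_p\le\frac Ln\Big\|\,\|\mathbf K\|_{HS}+\sqrt p\,\|\mathbf K\|_{op}\Big\|_p.\tag{4.8}$$

With probability at least $1-Cne^{-x}$, (4.7) holds for both samples and, by Bernstein's inequality, each row $i$ of $\mathbf K$ has absolute sum at most $C(nq(X_i)+x)\le Ln(q(X_i)+\rho)$. The same holds for columns. Here we used $D\le n\rho$.

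Call a row or column heavy if its value of $q$ exceeds $\ell\rho$. By (4.7), the heavy rows and columns have total absolute sum at most $Lnx\rho\le Ln^2\rho^2$. The entries are bounded, so this part has Hilbert–Schmidt norm at most $Ln\rho$. Schur's test bounds the operator norm of the rest by $Ln\rho$. Thus $\|\mathbf K\|_{op}\le Ln\rho$ and $\|\mathbf K\|_{HS}\le Ln\sqrt\rho$.

The exceptional event contributes negligibly to (4.8), since $x/p=\ell^2/3$. So (4.8) is at most $L(\sqrt\rho+\sqrt D\rho)\le L\sqrt M\rho$, because $1/\rho\le n/M\le M$. Markov's inequality now gives failure probability $e^{-3D}$, and a union bound over pairs finishes the proof. ∎

From here on we discard events of negligible probability without comment. The quantities integrated over them have second moments bounded by a power of $n$.

**Lemma 5.** *Let $\nu$ be a law of marks bounded by $A$ with $Ew^2=1$. Give $n-N$ observations i.i.d. marks from $\nu$, and let $H^0$ be their process. Let $H$ also include $N$ new observations with fixed marks bounded by $\ell^4$. Then*
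$$0\le EF(H)-EF(H^0)\le L(N+M)\varepsilon .$$

**Proof.** The lower bound is Jensen's inequality. Write $H=H^0+\sum v_i+Q'$. Here $v_i=w_i\phi(X_i)+y_i\cdot r_i^0$ for each new observation, $r_i^0$ is the sum in (4.2) over old observations only, and $Q'$ involves only new ones. By Lemma 1, $E\|Q'\|\le LN\varepsilon$.

Given the old observations and marks, the $v_i$ are independent and centered. Let $v_i'$ be conditionally independent copies, and let $g_i$ be independent standard normal variables. Symmetrization and Jensen's inequality give
$$EF\Big(H^0+\sum v_i\Big)\le EF\Big(H^0+\sqrt{\pi/2}\sum g_i(v_i-v_i')\Big).$$
By Lemma 4, the Gaussian process on the right has increment variances at most $\sigma^2\rho_{ab}^2$, where $\sigma^2=L(N+M)$. Let $B$ be an independent centered Gaussian vector with the covariance of $\phi(X_1)$. By Sudakov–Fernique,
$$EF(H)\le EF(H^0+\sigma B)+L(N+M)\varepsilon.\tag{4.9}$$

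Next take instead $N'$ new observations with i.i.d. marks from $\nu$, where $N'=\lceil L'(N+M)\rceil$ and $L'$ is a sufficiently high power of $\ell$. If $N'>n/2$, the lemma follows from Lemma 1(i), so assume $N'\le n/2$. Define $v_i$ and $v_i'$ as before, now copying the marks as well.

For i.i.d. $Y_i\ge0$ we have the lower tail bound
$$\mathbf P\Big(\sum_{i\le j}Y_i\le\tfrac12jEY_1\Big)\le\exp\{-j(EY_1)^2/(8EY_1^2)\}.\tag{4.10}$$
Apply it to $Y_i=(w_i\phi_{ab}(X_i)-w_i'\phi_{ab}(X_i'))^2$, for which $EY_i=2\rho_{ab}^2$ and $EY_i^2\le L\rho_{ab}^4$. Together with Lemma 4, this yields, for all pairs,
$$\sum_i(v_i-v_i')_{ab}^2\ge(N'/2-LM)\rho_{ab}^2\ge4\ell^2\sigma^2\rho_{ab}^2 .$$

With independent random signs $\epsilon_i$, the sum $\sum v_i$ has the same conditional law as
$$\tfrac12\sum(v_i+v_i')+\tfrac12\sum\epsilon_i(v_i-v_i').$$
Up to negligible errors, each of the following operations decreases $EF$. First, replace $\epsilon_i$ by $g_i/\ell$, using the contraction principle. Second, replace the resulting Gaussian process by $\sigma B$, using Sudakov–Fernique. Third, remove the centered term $\frac12\sum(v_i+v_i')$, using Jensen's inequality. So, if $H'$ is the full process of all $n'=n_0+N'$ observations, where $n_0=n-N$, then
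$$EF(H^0+\sigma B)\le EF(H')+LN'\varepsilon.\tag{4.11}$$

Finally, write $H^0=\Lambda^0+Q^0$. The process $H'$ is the average of
$$\frac{n'}{n_0}\Lambda^0+\frac{n'(n'-1)}{n_0(n_0-1)}Q^0$$
over all permutations of the marked observations. Convexity and Lemma 1 give $EF(H')\le EF(H^0)+LN'\varepsilon$. Combine this with (4.9) and (4.11). ∎

We now construct an intermediate law of marks. In this construction and in Lemma 6, $\nu_0$ and $\nu_1$ may be any two laws bounded by $A$ with $Ew^2=1$, a common value of $Ewy$, and $|Ew^3|+|Ewy|\le C$.

Let $\eta=1/(4A^2)$ and $\bar\nu=\frac14\nu_0+\frac14\nu_1+\frac12\nu_2$. Under the law $\lambda$, a mark is of one of two kinds:

* with probability $\eta$ it is *Gaussian*, equal to $(Ag,0)$;
* otherwise it is *shrunken*, equal to $(w,Uy)$ with $(w,y)\sim\bar\nu$ and $U$ independent and uniform on $[0,1]$.

Choose $\nu_2$ so that $\lambda$ and $\nu_0$ have the same $Ew^2$, $Ew^3$ and $Ewy$. This requires $\nu_2$ to have second moment $3/(2-2\eta)-1\in[1/2,1]$ and prescribed bounded values of the other two moments. A centered two-point variable $w$, with $y$ equal to $w$ times a fixed vector, achieves this with support bounded by a constant.

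**Lemma 6.** *For i.i.d. marks and $\nu\in\{\nu_0,\nu_1\}$,*
$$|E_\nu F(H)-E_\lambda F(H)|\le LM\varepsilon+LD\,|E_\nu w^3-E_{\nu_0}w^3| .$$
*The last term can be omitted if the projections are symmetric.*

**Proof.** Independently for each observation, draw its mark from $\lambda$ with probability $t$ and from $\nu$ otherwise. Let $\Gamma(t)=EF(H)$. Then
$$\Gamma'(t)=n\int\Psi\,d(\lambda-\nu),\qquad\Psi(w,y)=EF\big(H^{(1)}+w\phi(X_1)+y\cdot r_1\big).\tag{4.12}$$
Let $t_0=\min(1,L_0M/n)$, with $L_0$ a sufficiently high power of $\ell$. Conditioning on the replaced marks and applying Lemma 5 twice gives $|\Gamma(t_0)-\Gamma(0)|\le LM\varepsilon$. Now fix $t>t_0$.

*Step 1: bounds for the Hessian coefficients.* Let $I$ index the Gaussian marks. Condition on everything except their variables $g_i$. Then $H=u+cg$ with $c_a=(A\phi_a(X_i))_{i\in I}$, and every $r_{a,i}$ is fixed. We use the notation of Lemma 3 conditionally.

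Let $\mathcal E$ be the event that (4.6) holds and $|c_{ab}|^2\ge nt\rho_{ab}^2/8$ for all pairs. It does not involve $g$. Its complement has negligible probability, by Lemma 4 and by (4.10) applied to $A^2I\{i\in I\}\phi_{ab}(X_i)^2$.

Lemma 5 shows that doubling the Gaussian marks changes $EF(H)$ by at most $Lnt\varepsilon$. Lemma 3 therefore gives
$$ES\le Lnt\varepsilon,\qquad E\sum\bar W_{ab}|c_{ab}|^2\Big(|\mu_{ab}|^2+\sum_ie_{ab,i}\Big)\le LDnt\varepsilon.\tag{4.13}$$
In particular,
$$E\,I_{\mathcal E}\sum\bar W_{ab}\rho_{ab}^2\Big(M+|\mu_{ab}|^2+\sum_ie_{ab,i}\Big)\le LM\varepsilon.\tag{4.14}$$

Put $\psi(w)=\Psi(w,0)$, $\Xi(w)=\nabla_y\Psi(w,0)$ and $\delta_t=M\varepsilon/(nt)$. Both $\phi(X_1)$ and $r_1$ are centered given the other marked observations, so $\psi'(0)=0$ and $\Xi(0)=0$. By (4.5) and exchangeability,
$$nt\eta\,\psi''(Az)=E\sum_{a,b}\sum_{i\in I}W_{ab,i}(z)\phi_{ab}(X_i)^2,$$
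$$nt\eta\,\Xi'(Az)=E\sum_{a,b}\sum_{i\in I}W_{ab,i}(z)\phi_{ab}(X_i)r_{ab,i}.\tag{4.15}$$
Let $\tilde\phi_{ab,i}=I_{\mathcal E}\,\phi_{ab}(X_i)I\{|\phi_{ab}(X_i)|\le\ell\rho_{ab}\}$. By (4.6) and (4.14), replacing $\phi_{ab}(X_i)$ by $\tilde\phi_{ab,i}$ changes either right side of (4.15) by at most $LM\varepsilon$ in $L_1(\varphi(z)dz)$.

*Step 2: $\psi''$ is almost affine.* In the first identity, further replace $W_{ab,i}(z)$ by $\bar W_{ab}(1+\mu_{ab,i}z)$. By (4.14) this costs at most $LM\varepsilon$. Thus there are numbers $\alpha_2,\alpha_3$ with
$$\int|\psi''(Az)-\alpha_2-\alpha_3Az|\,\varphi(z)dz\le L\delta_t.\tag{4.16}$$
We have $\sum_{i\in I}|\mu_{ab,i}|\tilde\phi_{ab,i}^2\le L(nt)^{-1/2}|\mu_{ab}||c_{ab}|^2$. So (4.13) and the Cauchy–Schwarz inequality give $|\alpha_3|\le L\varepsilon^2/\sqrt t$. If the projections are symmetric, $\psi$ is even, and (4.16) also holds with $\alpha_3=0$.

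*Step 3: $\Xi'$ is almost constant.* For a fixed pair put $x_i=\int|W_{ab,i}/\bar W_{ab}-1|\varphi$. Then $x_i\le\min(2,|\mu_{ab,i}|+e_{ab,i})$, which implies $x_i^2\le\mu_{ab,i}^2+4e_{ab,i}$. Also
$$x_i|\tilde\phi_{ab,i}||r_{ab,i}|\le\ell\,I_{\mathcal E}(\rho_{ab}^2x_i^2+|r_{ab,i}|^2).$$
By (4.6) and (4.14), there is a vector $\alpha_1$ with
$$\int|\Xi'(Az)-\alpha_1|\,\varphi(z)dz\le L\delta_t.\tag{4.17}$$

*Step 4: $\Psi$ is almost affine in $y$.* Let $R(w,y)=\Psi(w,y)-\psi(w)-y\cdot\Xi(w)$. For $0\le x\le1$, convexity and Taylor's formula give
$$0\le R(w,xy)\le\int_0^1\partial_z^2\Psi(w,zy)\,dz .$$
Integrating the right side against $\bar\nu$ amounts to giving observation 1 a shrunken mark. Since $\nu\le4\bar\nu$, exchangeability, (4.5), (4.6) and (4.14) give
$$\int R\,d(\lambda+\nu)\le\frac L{nt}E\sum_{a,b}W_{ab}(H)\sum_i|r_{ab,i}|^2\le L\delta_t.\tag{4.18}$$

*Step 5: integration.* For $|w|\le A$, (4.16) and (4.17) give
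$$\psi(w)=\psi(0)+\alpha_2w^2/2+\alpha_3w^3/6+O(L\delta_t),\qquad\Xi(w)=\alpha_1w+O(L\delta_t).$$
The first expansion also holds in mean for $w=Ag$, because its Taylor kernel satisfies $E(Ag-|x|)_+\le A\varphi(x/A)$. Gaussian marks have $y=0$, so they do not need the second.

Insert these expansions and (4.18) into (4.12). The terms in $w^2$ and $wy$ cancel, leaving
$$|\Gamma'(t)|\le LM\varepsilon/t+n|\alpha_3|\,|E_\nu w^3-E_{\nu_0}w^3| .$$
Integrate over $(t_0,1)$, using $n|\alpha_3|\le LD/\sqrt t$. ∎

**Proof of Theorem 2.1.** Return to the laws $\nu_0,\nu_1$ of Lemma 1, and note that $\max(T,s)=s+(T-s)_+$. In view of Lemmas 1 and 6, it remains to control the fluctuation of $G=E_{\nu_1}\{F(H)\mid\mathbf X\}$.

Put $G_i=E\{F(H^{(i)})\mid\mathbf X\}$, which does not depend on $X_i$. Let $\bar p_a=E\{p_a(H)\mid\mathbf X\}$ and $\mu_{a,i}=E\{w_ip_a(H)\mid\mathbf X\}/\bar p_a$. By convexity, $F(H)-F(H^{(i)})$ lies between the derivatives of $F$ at $H^{(i)}$ and at $H$ in the direction $H-H^{(i)}$. Since $w_i$ is centered and independent of $(H^{(i)},\mathbf X)$,
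$$|G-G_i|\le C\sum_a\bar p_a|\mu_{a,i}|+L\,E\big(\max_a|r_{a,i}|\,\big|\,\mathbf X\big).$$

Hoeffding's inequality gives $E\max_a|r_{a,i}|^2\le L\varepsilon^2$. The Jensen argument in Lemma 3, with Hoeffding's lemma for the weights, gives $|\mu_a|^2\le2A^2\log(1/\bar p_a)$. Hence $\sum_a\bar p_a|\mu_a|^2\le2A^2D$. By the Efron–Stein inequality,
$$\mathrm{Var}\,G\le\sum_iE(G-G_i)^2\le LD\le L(M\varepsilon)^2.$$
The total error is thus at most $L(M\varepsilon+\gamma D)/\sqrt n$, which has the form $\Delta_n$. ∎

**Proof of Corollary 1.** For any integrable $T$,
$$\mathbf P(T\ge s+\eta)\le\eta^{-1}\{E(T-s)_+-E(T-s-\eta)_+\}\le\mathbf P(T>s).\tag{4.19}$$
Apply this to $T_n$ and, conditionally, to $T_n^*$, at $s=c_n(p+\eta)$ and at $s=c_n(p-\eta)-\eta$. At each point the two middle expressions differ by less than $\eta$, except with probability at most $2\Delta_n/\eta^2$. ∎

**Proof of Theorem 2.2.** Let $T^\lambda=n^{-1/2}\max_{\mathcal N}H_a$ with marks from $\lambda$. We claim that, for each $x>0$,
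$$\limsup_n\ \sup_s\mathbf P(|T^\lambda-s|\le x)\le Cx.\tag{4.20}$$
Since $\Delta_n\to0$, we have $d\le n^{2/3}$ for large $n$, so $L(D+M\varepsilon)=o(\sqrt{nd})$.

Write $H=u+cg$ as in Lemma 6. Let $\Pi_n$ project $R^I$ onto $\{(v(X_i))_{i\in I}:v\in\mathcal V\}$. With probability tending to one, $|I|$ is of order $n/A^2$, which is much larger than $D$. Apply Bernstein's inequality to the averages over $I$ of $\phi_{ab}^2$, $(\Pi\phi_{ab})^2$ and $\phi_{ab}\Pi\phi_{ab}$. By Conditions 2 and 3, with probability tending to one,
$$n\rho_{ab}^2/C\le|\Pi_nc_{ab}|^2\le|c_{ab}|^2\le Cn\rho_{ab}^2\quad\text{for all }a,b\in\mathcal N.\tag{4.21}$$

Let $G(\sigma)=E_g\max_{\mathcal N}(u+\sigma cg)$ and $m_n=E\max_{\mathcal N}\sum_i\phi_a(X_i)$. Letting $s\to-\infty$ in Lemma 6 and dropping $Q$ by Lemma 1 gives $EG(1)=m_n+o(\sqrt{nd})$.

The shrunken marks contribute $3/4$ to $E_\lambda w^2$. Apply Lemma 6 also to the marks $(1,0)$ and $(\sqrt{4/3}\,wI\{\text{shrunken}\},0)$. This gives $EG(0)=\sqrt{3/4}\,m_n+o(\sqrt{nd})$.

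Jensen's inequality, (4.21) and Sudakov's lower bound give $EG(1)\ge E\max(cg)\ge\sqrt{nd}/C$. Once $Q$ is dropped, $G(0)$ and $G(1)$ have variance $O(n)$ by Efron–Stein. As $d\to\infty$, it follows that $G(1)-G(0)\ge\sqrt{nd}/C$ with probability tending to one.

Write $\Pi_ng=R\omega$ with $R\ge0$ and $|\omega|=1$, and put
$$J(r)=\max_{\mathcal N}\{u+c(g-\Pi_ng)+rc\omega\}.$$
Then $J(R)=\sqrt nT^\lambda$. By (4.21) and Sudakov–Fernique, $E_gJ(0)\le G(\vartheta)$ for a constant $\vartheta<1$. Convexity of $G$ gives
$$E_g\{J(R)-J(0)\}\ge(1-\vartheta)\{G(1)-G(0)\}.$$
The conditional variances of $J(R)$ and $J(0)$ are $O(n)$, and $R\le2\sqrt{Kd}$ with probability tending to one. So $J(R)-J(0)\ge\sqrt nR/C$ with probability tending to one.

Now condition on everything except $R$. Since $J$ is convex, the values $R>0$ satisfying the last inequality form a half-line on which $J$ has slope at least $\sqrt n/C$. The variable $R$ has a chi density, which is bounded by one. This proves (4.20).

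By the proof of Theorem 2.1, both stop-loss transforms in that theorem are within $o(1)$ of $E(T^\lambda-s)_+$, in mean and uniformly in $s$. By (4.19) and (4.20), the same is true of the distribution functions. Monotonicity and a finite grid of quantiles of $T^\lambda$ give uniform convergence in probability. The largest atom of $T_n$ tends to zero, so the size tends to $\alpha$. ∎

**Proof of Theorem 2.3.** We may assume $Eh(g)=0$. Let $\mathbb X$ be the $n\times d$ data matrix and $J(x)=\sum w_ih(x_i)$. By (4.4), each statistic equals $n^{-1/2}\max_{|a|=1}J(\mathbb Xa)+O_P(1)$. For $T_n^*$ we use the truncated weights. For $T_n$ we take $w_i=1$ and read $\kappa_3=\kappa_4=1$ below. Put $\upsilon=\sqrt{d/n}$.

*A scalar problem.* For $0<\chi\le2\upsilon$ and large $n$, the function $x\mapsto wh(z+x)-x^2/(2\chi)$ is strictly concave. Let $\theta(w,z)$ be its maximum and $u(w,z)$ its maximizer, so that $u=\chi wh'(z+u)$. Put $\Theta(\chi)=E\theta(w,g)$. Then $\Theta(0+)=0$. Taylor expansion and Gaussian integration by parts give
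$$\Theta'(\chi)=\frac{Eu^2}{2\chi^2}=\tfrac12Ew^2h'(g+u)^2=\tfrac12+2\kappa_3b_3\chi+3\kappa_4b_4\chi^2+O(L\chi^3).$$
Choose $\chi$ so that $Eu^2=\upsilon^2$. Then $\chi=\upsilon\{1-2\kappa_3b_3\upsilon+O(L\upsilon^2)\}$, and
$$v_n:=Ewh(g+u)=\Theta(\chi)+\frac{\upsilon^2}{2\chi}=\upsilon+\kappa_3b_3\upsilon^2+(\kappa_4b_4-2\kappa_3^2b_3^2)\upsilon^3+O(L\upsilon^4).$$
It suffices to show that $\max_aJ(\mathbb Xa)=nv_n+O_P(L\sqrt n)$.

*Upper bound.* Let $z\in R^n$, $g'\in R^d$ and $g_0\in R$ be independent standard normal. For compact $\mathcal K\subset R^n$, apply Gordon's (1988) min–max comparison to $\min_{|a|=1,\,x\in\mathcal K}\max_{|b|=1}b^\tau(\mathbb Xa-x)$. It shows that $\min_a\mathrm{dist}(\mathbb Xa,\mathcal K)+g_0$ is stochastically larger than $\mathrm{dist}(z,\mathcal K)-|g'|$. Condition on the weights and exhaust $\{J\ge s\}$ by compact sets to obtain
$$\mathbf P\big(\max_aJ(\mathbb Xa)\ge s\big)\le2\,\mathbf P\big(\max_{|x|\le|g'|}J(z+x)\ge s\big).$$
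The last maximum is at most $\sum\theta(w_i,z_i)+|g'|^2/(2\chi)$, which has mean $nv_n$ and variance $O(n)$.

*Lower bound.* Let $\varrho(q)=\upsilon^{-2}Eu(w,g)u(w,\tilde g)$, where $g,\tilde g$ are standard normal with correlation $q$. The Hermite expansion shows that $\varrho$ is nonnegative, nondecreasing and convex on $[0,1]$. Moreover $\varrho(1)=1$ and
$$\varrho'(1)=\upsilon^{-2}E(\partial_zu)^2=Eh''(g)^2+o(1)\le\vartheta<1 .$$
Put $q_0=0$, $q_t=\varrho(q_{t-1})$ and $\alpha_t=(q_t-q_{t-1})^{1/2}$. Then $1-q_t\le\vartheta^t$.

Let $\xi_1,\xi_2,\dots$ be independent standard normal vectors in $R^n$, independent of the weights. Put $z=\sum\alpha_t\xi_t$ and $\mathbf u=(u(w_i,z_i))_i$. Define $\mathbf u_0=0$, $\mathbf u_t=E(\mathbf u\mid w,\xi_1,\dots,\xi_{t-1})$ and $\zeta_t=\mathbf u_t-\mathbf u_{t-1}$. Then $E|\mathbf u_t|^2=d\varrho(q_{t-1})=dq_t$, so $E|\zeta_t|^2=d\alpha_t^2$. The coordinates of $\zeta_t$ are independent and bounded by $L\upsilon$.

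Apply Gram–Schmidt to $\zeta_1,\dots,\zeta_k$, where $k=\lceil\ell^2\rceil$, to get orthonormal $\mathbf f_1,\dots,\mathbf f_k$. If a residual vanishes, choose the next vector by a fixed measurable rule. For $j<t$, the vector $\mathbf f_j$ is determined by $(w,\xi_1,\dots,\xi_{t-2})$. Given these variables, $\zeta_t$ has independent centered coordinates. Hence $E(\zeta_t\cdot\mathbf f_j)^2\le L\upsilon^2$. Also, if $\alpha_t>0$,
$$E(|\zeta_t|-\sqrt d\alpha_t)^2\le\mathrm{Var}(|\zeta_t|^2)/(d\alpha_t^2)\le L\upsilon^2 .$$
Therefore
$$E|\zeta_t-\sqrt d\,\alpha_t\mathbf f_t|\le L.\tag{4.22}$$

We now generate $\xi_1,\dots,\xi_k$ from $\mathbb X$. At step $t$ the vector $\mathbf f_t$ is already known. Reveal $\mathbb X^\tau\mathbf f_t$, and write its component orthogonal to $\mathbf e_1,\dots,\mathbf e_{t-1}$ as $\beta_t\mathbf e_t$, with $\beta_t>0$ and $|\mathbf e_t|=1$. Then reveal $\mathbb X\mathbf e_t$.

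After each operation, the block of $\mathbb X$ orthogonal to the revealed directions is conditionally standard Gaussian. So $\beta_t$ is chi with $d-t+1$ degrees of freedom. For $j<t$ we have $\mathbf f_j^\tau\mathbb X\mathbf e_t=0$, since $\mathbb X^\tau\mathbf f_j$ lies in the span of $\mathbf e_1,\dots,\mathbf e_j$. Thus
$$\mathbb X\mathbf e_t=\beta_t\mathbf f_t+\xi_t-\sum_{j\le t}(\xi_t\cdot\mathbf f_j)\mathbf f_j,$$
where $\xi_t$ is completed by independent normal coordinates along $\mathbf f_1,\dots,\mathbf f_t$. It is standard normal and independent of the past, as required.

Take the unit vector $a=q_k^{-1/2}\sum_{t\le k}\alpha_t\mathbf e_t$. Since $1-q_k$ is negligible, (4.22) gives $E|\mathbb Xa-z-\mathbf u|\le L$. The function $J$ is $L\sqrt n$-Lipschitz, and $J(z+\mathbf u)$ has mean $nv_n$ and variance $O(n)$. This proves the lower bound. ∎

**Proof of Proposition 1.** The classes are invariant under invertible linear maps, and (3.2) also under common shifts. So assume the data are centered with identity covariance. Condition 1 holds because half-spaces have VC dimension $O(d)$.

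Marginals and convolutions preserve log-concavity. An isotropic log-concave density in the plane is at most $Ce^{-c|x|}$, and is at least $c$ on the disc of radius $c$, with universal constants; see Lovász and Vempala (2007, Section 5).

Fix unit vectors $a\ne b$ and project onto a plane containing them, writing $\hat x$ for the projection of $x$. The signs of $a^\tau x$ and $b^\tau x$ differ on a double wedge $\mathcal W$ of angle $\theta\le\pi|a-b|/2$. For a regular isotropic $\xi$, polar coordinates give
$$\mathbf P(\hat x\pm\hat\xi\in\mathcal W)\le C\theta\int_0^\infty re^{-c|r-|\hat x||}dr\le C|a-b|(1+|\hat x|).\tag{4.23}$$
If $Y$ is the sum or difference of two independent copies of $\xi$, the lower density bound gives
$$E\{(\mathrm{sgn}\,a^\tau Y-\mathrm{sgn}\,b^\tau Y)(a-b)^\tau Y\}\ge c\int_0^\theta\{\sin t+\sin(\theta-t)\}dt=c|a-b|^2.\tag{4.24}$$

For either class, (4.23) gives $\|E(|f_a-f_b|\mid X_1)\|_{\psi_2}\le C|a-b|$. Let $\mathcal V$ consist of the linear functions. The left side of (4.24) equals $E(\phi_{f_a}-\phi_{f_b})v$, with $v=(a-b)^\tau X_1$ for (3.1) and $v=(a-b)^\tau(\zeta_1-\xi_1)$ for (3.2). Hence
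$$\rho(f_a,f_b)\ge\|\Pi(\phi_{f_a}-\phi_{f_b})\|_2\ge c|a-b| .$$
Taking $b=-a$ gives nondegeneracy. Together with a packing of the sphere, these bounds prove Conditions 2 and 3.

Under the null hypotheses the projections are symmetric, by $x\mapsto-x$ for (3.1) and by exchanging $\xi$ and $\zeta$ for (3.2). In (ii), $\kappa_3=1$. So $\gamma=0$ in every case, and Theorem 2.2 applies. ∎

**Proof of Proposition 2.** Standardize both vectors. Condition 1 holds for products of two half-space classes. By (4.23),
$$\|E(|f_{a,b}-f_{a',b'}|\mid X_1)\|_{\psi_2}\le C(|a-a'|+|b-b'|).$$
The projection of $f_{a,b}$ is $2s_a(\xi_1)t_b(\zeta_1)$, where $s_a(x)=E\,\mathrm{sgn}\,a^\tau(x-\xi_2)$ and $t_b$ is defined likewise. Both $s_a(\xi_1)$ and $t_b(\zeta_1)$ are uniform on $[-1,1]$, so the kernels are nondegenerate.

Let $r_1=\mathrm{Corr}(s_a,s_{a'})$ and $r_2=\mathrm{Corr}(t_b,t_{b'})$. Changing the signs of both $a'$ and $b'$ leaves the kernel unchanged, so assume $r_1\ge0$. Then
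$$\rho(f_{a,b},f_{a',b'})^2=\tfrac89(1-r_1r_2)\ge\tfrac49\max(1-r_1,1-r_2)\ge c(|a-a'|^2+|b-b'|^2),$$
where the last step uses (4.24) as before. This proves Condition 2. Symmetry of either vector makes the projections symmetric, so $\gamma=0$ in both cases of the proposition. ∎

**Proof of Proposition 3.** Each $\mathcal F_\mu$ is a monotone transform of a class of linear functions, so Condition 1 holds. Let $h$ be the positive multiple of $\Phi(\cdot-\mu)$ with $Eh'(g)^2=1$. We have $|h(a^\tau x)-h(b^\tau x)|\le C|(a-b)^\tau x|$ and $E\{h(a^\tau X_1)X_1\}=aEh'(g)$. These give Conditions 2 and 3, with $\mathcal V$ the linear functions. For $\mu=0$ the projections are odd functions, hence symmetric.

The density proportional to $\varphi(x)h'(x)^j$ is normal with mean $j\mu/(j+1)$ and variance $1/(j+1)$. Hence $Eh''(g)^2=1/3+\mu^2/9<1$, the coefficient $b_3$ has the sign of $\mu$, and $b_4<0$ when $\mu=0$.

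By Markov's inequality, $c_n^*(1-\alpha)$ has the same expansion as $T_n^*$ in Theorem 2.3. Therefore $T_n-c_n^*(1-\alpha)$ equals
$$\{(1-\kappa_3)b_3+o_P(1)\}\,d/\sqrt n\quad\text{in case (i)},\qquad\{(1-\kappa_4)b_4+o_P(1)\}\,d^{3/2}/n\quad\text{in case (ii)}.$$
Both leading coefficients are positive. ∎
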